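# Stability of hierarchical quadratic programming control at regular equilibria with conflicting tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A strict hierarchy of tasks matters to a robot mainly when the tasks cannot all be achieved. Yet the asymptotic stability condition of Escande, Mansard and Wieber for hierarchical inverse kinematics asks for full-rank equality tasks. This paper gives a necessary and sufficient condition that allows conflicts, redundancy and saturated inequalities at every level. We consider the continuous-time closed loop, with time-invariant $C^3$ tasks and one positive gain per level, near a regular equilibrium. Regularity means that one set of Jacobian rows per level has locally constant rank.

Each level has a curvature index that does not depend on the gains. The equilibrium is exponentially stable in the task space, with a prefactor that is a power of the initial deviation, if and only if all the indices are positive. We give an explicit rate for each level. A degeneracy between inequalities can halve this rate at every level, and an example attains the resulting bound. For analytic tasks that leave no first-order redundancy, we also characterize the asymptotically stable regular equilibria.

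## 1 Introduction

Task priorities tell a redundant robot which objective to give up when several compete. They were formalized for equalities in [Siciliano and Slotine, 1991] and extended to inequalities in [Kanoun et al., 2011]. The resulting hierarchical quadratic program (HQP) can be solved at control frequency with the method of [Escande et al., 2014]. That work also states a stability theorem, whose asymptotic part requires full-rank equality tasks. It does not say whether the robot settles on a compromise when the tasks conflict, nor how fast.

Most other analyses concern equality tasks. Sufficient conditions are given in [Antonelli, 2009]. They are extended to arbitrary positive gains, moving targets and nonsmooth laws in [An and Lee, 2019a], and to exponential stability in nonsingular task spaces in [An and Lee, 2019b]. Weighted approximations of the hierarchy are studied in [Bouyarmane and Kheddar, 2018]. Inequalities are covered in [Moe et al., 2016], for a different, switched control law.

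The closest results with inequalities concern a single objective under feasible constraints. For the safe gradient flow, exponential stability is proved under a second-order condition, independence of the active constraints and strict complementarity [Allibhoy and Cortés, 2024]. A recent extension to matrix constraints keeps analogous assumptions [arXiv:2612.20354]. The influence of curvature on the equilibria of barrier-function controllers is shown in [Reis et al., 2021].

This paper treats any number of levels, each of which may be infeasible. We assume neither independent constraints, nor unique or strictly complementary multipliers, nor continuity of the control law. The results are local and hold for time-invariant $C^3$ tasks at equilibria that satisfy a constant-rank condition, called regularity. The contributions are:

- a necessary and sufficient condition for exponential stability, in the sense of Sec. 4.1, which is the same for all positive gains;
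- a convergence rate for each level, a case where it is exact, and an example showing that it can be halved at every level;
- a necessary and sufficient condition for asymptotic stability, for analytic tasks that leave no first-order redundancy.

Sec. 2 sets up the closed loop and Sec. 3 describes it near a regular equilibrium. The theorems are stated in Sec. 4 and illustrated in Sec. 5. Their proofs are in the appendices.

## 2 Hierarchies of tasks in closed loop

### 2.1 Context: the control law

Level $k=1,\dots,p$ has a $C^3$ task function $g_k$ of the configuration $q\in\mathbb R^n$, with Jacobian $J_k$, and a gain $\kappa_k>0$. Each row $r$ is an equality $g_r=0$ or an inequality $g_r\le0$. Subscripts $j,k$ denote levels, and capital subscripts denote sets of rows. An underlined quantity stacks the levels $1$ to $k$.

The *violation* $[y]$ of a vector $y$ has components $y_r$ on equality rows and $\max(y_r,0)$ on inequality rows. We write $y\preceq y'$ when $[y-y']=0$. The map $y\mapsto[y]$ is 1-Lipschitz and positively homogeneous, it is the gradient of the convex function $\frac12\|[y]\|^2$, and

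$$\|[y+y']\|\le\|[y]\|+\|[y']\|,\qquad [y]^Ty=\|[y]\|^2,\qquad [y]^Ty'\le[y]^T[y']. \tag{1}$$

The error of level $k$ is $e_k=[g_k]$. The control law is $\dot q=v^*(q)$, where $v^*(q)$ is the unique solution of

$$\operatorname*{lex\,min}_v\ \big\{\|[J_1v+\kappa_1g_1]\|,\dots,\|[J_pv+\kappa_pg_p]\|,\ \|v\|\big\}. \tag{2}$$

Velocity bounds $J_rv\le b_r$ with continuous $b_r>0$ may be added at any level. They will have no local effect.

A *motion* is a Krasovskii solution: an absolutely continuous curve such that $\dot q\in\bigcap_{\rho>0}\overline{\operatorname{co}}\,\{v^*(q'):\|q'-q\|<\rho\}$ almost everywhere. Classical solutions are motions. On a neighborhood where $v^*$ is bounded, motions exist and can be continued as long as they stay in a compact subset [Aubin and Cellina, 1984].

If $\nabla\varphi^Tv^*\le\psi$ on an open set, with $\varphi$ of class $C^1$ and $\psi$ continuous, then $\dot\varphi\le\psi$ almost everywhere along every motion in that set. We use this consequence of the definition without further mention.

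### 2.2 Stability of full-rank tasks [Escande et al., 2014]

Theorem 4.3 in Part 2 of that work assumes positive bounds on all the inequality rows. It asserts that the control law is Lyapunov stable. It also asserts that asymptotic stability holds exactly when the stacked Jacobian of the equality tasks has full row rank and no equality level is rank deficient in the hierarchical decomposition. The proof uses the sum of the squared equality errors.

This function does not handle conflicts. For the scalar equality tasks $g_1=q$ and $g_2=q-1$, the law is $\dot q=-\kappa_1q$. The origin is exponentially stable although the Jacobian is rank deficient, and the sum increases for $0<q<\frac12$. An equilibrium with a conflict can also be unstable (Sec. 5.1). Our proofs therefore do not rely on that theorem.

### 2.3 The local hierarchy

Let $q^*$ be an equilibrium, that is $v^*(q^*)=0$. We form the *local hierarchy* by removing the inequalities that are strictly satisfied at $q^*$, including the velocity bounds, and by turning the violated ones into equalities.

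Both hierarchies have the same errors and costs when $q-q^*$ and $v$ are small. Since the costs are convex, a local lexicographic minimizer is global. Hence $q^*$ is an equilibrium of one hierarchy if and only if it is an equilibrium of the other. Lemma 2 will show that the optimum of the local hierarchy tends to $0$ at $q^*$, so the two control laws coincide near $q^*$. **All the notation below refers to the local hierarchy.**

The vector $\bar e=g(q^*)$ vanishes on the inequality rows. Let $A=J(q^*)$, let $\Gamma$ be the diagonal matrix of the gains, and set

$$h=g-\bar e,\qquad \ell_k=\bar e_k^Th_k,\qquad u(v)=[Jv+\Gamma h].$$

The deviation of the first $k$ errors from their values at $q^*$, and its zero set, are

$$d_k=\|\underline e_k-\underline e_k(q^*)\|=\|[\underline h_k]\|,\qquad S_k=\{q:d_k(q)=0\}.$$

Let $F_k(q)$ be the convex set of velocities that are optimal for the first $k$ levels. By convention, $d_0=0$ and $F_0=\mathbb R^n$. Up to a term independent of $v$, half the squared cost of level $k$ is $\kappa_k\nabla\ell_k^Tv+\frac12\|u_k(v)\|^2$. Therefore

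$$\big(\kappa_k\nabla\ell_k+J_k^Tu_k(v)\big)^T(v'-v)\ge0\qquad\text{for } v\in F_k(q),\ v'\in F_{k-1}(q). \tag{3}$$

Let $K_k=\{\xi:\underline A_k\xi\preceq0\}$. Its elements have the same first $k$ costs at $q^*$ as $v=0$, so (3) gives

$$\nabla\ell_k(q^*)^T\xi\ge0\qquad\text{for all }\xi\in K_{k-1},\quad k=1,\dots,p. \tag{4}$$

Conversely, (4) gives $F_k(q^*)=K_k$ by induction. The equilibria thus do not depend on the gains.

Throughout, estimates hold in a sufficiently small neighborhood of $q^*$. The letters $c,C,M$ denote positive constants that may change from line to line.

## 3 Structure of a regular equilibrium

### 3.1 Regularity

Let $P_k$ be the set of rows of $\underline A_k$ that vanish identically on $K_k$. It contains $P_{k-1}$ and all the equality rows of the first $k$ levels. A point $z$ in the relative interior of $K_k$ satisfies $A_rz<0$ for every other row of these levels.

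**Definition.** The equilibrium is *regular* if, for each $k$, the rank of $J_{P_k}(q)$ is constant near $q^*$.

This is the constant rank of the subspace component of [Andreani et al., 2012], applied to each system $\underline h_k\preceq0$. It holds for affine tasks, and whenever each of these systems satisfies the Mangasarian–Fromovitz or the constant-rank qualification. With equalities only, it is the hypothesis of the continuity theorem in [Escande et al., 2014, Part 2, Th. 4.1].

Its failure means that the rows $T=P_k$ are singular. Suppose that $J_T(q_i)$ has larger rank than $A_T$ along a sequence $q_i\to q^*$. Choose unit vectors $y_i\to y$ in the range of $J_T(q_i)$ and orthogonal to that of $A_T$. The two systems $J_T(q_i)v\preceq\pm y_i$ are consistent, but they cannot both have bounded solutions. Indeed, limits would satisfy $A_Tv_\pm\preceq\pm y$. Then $v_++v_-+tz\in K_k$ for large $t$, so $A_T(v_++v_-)=0$ and $A_Tv_+=y$, which is absurd.

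### 3.2 Multipliers and curvature index

The critical cone and the multipliers of level $k$ are

$$D_k=\{\xi\in K_{k-1}:\nabla\ell_k(q^*)^T\xi=0\},\qquad \Lambda_k=\{\lambda=[\lambda]:\nabla\ell_k(q^*)+\underline A_{k-1}^T\lambda=0\}.$$

By (4) and Farkas' lemma, $\Lambda_k$ is not empty. For $\lambda\in\Lambda_k$, put $L_\lambda=\ell_k+\lambda^T\underline h_{k-1}$.

**Definition.** The *curvature index* $\theta_k$ is the largest $\theta\le1$ such that

$$\sup_{\lambda\in\Lambda_k}\xi^T\nabla^2L_\lambda(q^*)\xi+(1-\theta)\|[A_k\xi]\|^2\ge0\qquad\text{for all }\xi\in D_k. \tag{5}$$

Sec. 3.4 shows that this number exists at a regular equilibrium. The supremum over multipliers is the one of classical second-order optimality conditions [Bonnans and Shapiro, 2000], used for degenerate programs in [Anitescu, 2000]. For one level of equalities, (5) measures the curvature that also governs the Gauss–Newton method [Björck, 1996].

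Let $B_k$ be the set of rows of $\underline A_{k-1}$ that vanish identically on $D_k$. These are the rows that block level $k$. Since $K_k\subset D_k\subset K_{k-1}$, we have $P_{k-1}\subset B_k\subset P_k$. A relative interior point $z$ of $D_k$ satisfies $A_rz<0$ on the other rows of the first $k-1$ levels. As $\lambda^T\underline A_{k-1}z=0$, every multiplier is supported on $B_k$. We set

$$\tau_k=\begin{cases}1&\text{if the rank of }J_{B_k}(q)\text{ is constant near }q^*,\\ 1/2&\text{otherwise.}\end{cases}$$

### 3.3 Normal form

Parts (a) and (b) below are known consequences of this type of rank condition [Andreani et al., 2012, Kruger et al., 2014]. We include the short proof.

**Lemma 1.** *Let $q^*$ be regular. Let $T=P_k$, or $T=B_{k+1}$ with $\tau_{k+1}=1$. Let $T'$ be the other rows of the first $k$ levels.*

*(a) There are $C^3$ coordinates $(x,s)$ centered at $q^*$ in which $h_T$ depends only on $x$, with an injective Jacobian. In these coordinates, a constant vector $z=(0,z_s)$ satisfies $J_rz\le-1$ for $r\in T'$.*

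*(b) $\operatorname{dist}(q,S_k\cap\{h_T=0\})\le C(d_k+\|h_T\|)$.*

*(c) For any velocities $v$ and $a$, there is $v'$ such that*

$$J_Tv'=J_Tv,\qquad u_{T'}(v')=0,\qquad \|v'-a\|\le C\big(\|J_T(v-a)\|+\|u_{T'}(a)\|\big).$$

*If $v\in F_k(q)$, then $v'\in F_k(q)$ and $u_{T'}(v)=0$.*

*Proof.* The rank theorem gives the coordinates, and $z$ is a multiple of the relative interior point introduced above. A change of coordinates preserves the costs of the levels and distorts norms by bounded factors.

For (b), note that $\|x\|\le C\|h_T\|$. The point $(0,s)+C(d_k+\|x\|)z$ belongs to the set.

For (c), replace the $x$-component of $a$ by that of $v$. Then add the smallest nonnegative multiple of $z$ that cancels $u_{T'}$. This gives $v'$ and the bound. The rows $T'$ are inequalities with $\bar e_r=0$, so none of the first $k$ costs is larger at $v'$ than at $v$. If $v$ is optimal, these costs must be equal, which proves the last claim. □

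### 3.4 The reduced hierarchy

Take the coordinates of Lemma 1 for $T=P_k$. The *$k$-th reduced hierarchy* has the variable $x$, the levels $1$ to $k$, and only the rows $P_k$.

Adding a large multiple of $z$ to a velocity satisfies all the discarded rows and does not affect the others. Hence, for $j\le k$, the $x$-components of $F_j$, $K_j$ and $D_j$ form the corresponding sets of the reduced hierarchy. The origin is therefore a regular equilibrium of this hierarchy, with the same $P_j$, $B_j$ and $\tau_j$. The multipliers are the same, since they are supported on $B_k\subset P_k$.

The index $\theta_k$ is also the same. Indeed, $L_\lambda$ depends only on $x$, and its Hessian form is independent of the coordinates because $\nabla L_\lambda(q^*)=0$. The discarded rows add a nonnegative term to (5), which is cancelled by adding a multiple of $z$ to $\xi$.

In the reduced hierarchy, $\underline A_k$ is injective and vanishes on $K_k$, so $K_k=\{0\}$. By homogeneity and continuity,

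$$\|\xi\|\le C\|[\underline J_k(x)\xi]\|\ \text{ for all }\xi,\qquad \|x\|\le C\|[\underline h_k(x)]\|. \tag{6}$$

In particular $\|\xi\|\le C\|[A_k\xi]\|$ on $K_{k-1}$. Thus (5) holds for $\theta$ negative enough, and $\theta_k$ exists.

Back in the full hierarchy, (6) and Lemma 1(b) give

$$\|h_{P_k}\|\le Cd_k,\qquad \operatorname{dist}(q,S_k)\le Cd_k. \tag{7}$$

By Lemma 1(c), a discarded row $r$ of level $j$ satisfies

$$J_rv\le-\kappa_jh_r\qquad\text{for all }v\in F_k(q). \tag{8}$$

Its violation thus decays at rate $\kappa_j$ along motions, and only $x$ remains to be studied.

### 3.5 Size of the optimum

**Lemma 2.** *Near a regular equilibrium, for every $v\in F_k(q)$ and every $a$,*

$$\|J_{P_k}v\|+\|\underline u_k(v)\|\le Cd_k,\qquad \operatorname{dist}(a,F_k(q))\le C\big(d_k+\|\underline u_k(a)\|\big). \tag{9}$$

*Proof.* We use induction on $k$, for all hierarchies at once. The case $k=0$ is empty. We first show that, in the $k$-th reduced hierarchy, $\|v\|\le C\|x\|$ for $v\in F_k(x)$.

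Otherwise there is a sequence, whose index we omit, with $x\to0$, $v\in F_k(x)$, $\|x\|/\|v\|\to0$ and $v/\|v\|\to\xi$. The induction hypothesis gives $\|\underline u_{k-1}(v)\|\le C\|x\|$, so $\xi\in K_{k-1}$. Put $a=v-\frac12\|v\|\xi$, and consider a row of the first $k-1$ levels.

- If $A_r\xi<0$, then eventually $u_r(a)=0$.
- If $A_r\xi=0$, which includes all the rows of $P_{k-1}$, then $J_r(a-v)=O(\|x\|\|v\|)$.

On these levels, $u_r(v)=0$ outside $P_{k-1}$. Lemma 1(c) therefore gives $v'\in F_{k-1}(x)$ with $v'-v=-\frac12\|v\|(\xi+O(\|x\|))$. From (3) and (4),

$$u_k(v)^TJ_k\xi\le C\|x\|\,(1+\|u_k(v)\|).$$

Dividing by $\|v\|$ and taking the limit gives $\|[A_k\xi]\|^2\le0$. The unit vector $\xi$ then belongs to $K_k=\{0\}$, a contradiction.

The first bound in (9) now follows from (6) and from $u_{T'}(v)=0$, with $T=P_k$. Moreover, (6) gives $\|J_{P_k}a\|\le C(d_k+\|\underline u_k(a)\|)$. The second bound then follows from Lemma 1(c). □

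Taking $a=0$ gives

$$\|v^*(q)\|\le Cd_p(q). \tag{10}$$

By (1), the derivative of $\frac12d_k^2$ along $v\in F_k(q)$ is at most $[\underline h_k]^T\underline u_k(v)\le Cd_k^2$. The sets $S_k$ are therefore locally invariant, in the full and in the reduced hierarchies.

## 4 Stability

### 4.1 Exponential stability

A redundant robot need not return to $q^*$, so convergence is measured on the errors. We call $q^*$ *exponentially stable in the task space* if it is Lyapunov stable and there are $C,\alpha,\nu>0$ such that every motion starting near $q^*$ satisfies

$$d_p(q(t))\le C\,d_p(q(0))^\alpha e^{-\nu t}.$$

Sec. 5.3 shows that $\alpha=1$ cannot be required in general. The rates and exponents of the levels are defined by

$$\mu_0=+\infty,\qquad \mu_k=\min\{\kappa_k\theta_k,\ \tau_k\mu_{k-1}\},\qquad \alpha_k=\tau_1\cdots\tau_k. \tag{11}$$

**Theorem 1.** *Let $q^*$ be a regular equilibrium of (2), with $C^3$ tasks and any positive gains.*

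*(i) $q^*$ is exponentially stable in the task space if and only if $\theta_k>0$ for every $k$. If some $\theta_k<0$, it is not Lyapunov stable.*

*(ii) Suppose that all the $\theta_k$ are positive, and let $0<\nu_k<\mu_k$. There is $C$ such that every motion starting close enough to $q^*$ converges to an equilibrium with the same errors as $q^*$, and satisfies*

$$d_k(q(t))\le C\,d_k(q(0))^{\alpha_k}e^{-\nu_kt},\qquad t\ge0,\quad k=1,\dots,p. \tag{12}$$

*(iii) Suppose in addition that $\theta_k<1$ and $\kappa_k\theta_k<\tau_k\mu_{k-1}$ for some $k$. Then (12) fails at this level for every $\nu_k>\mu_k$, whatever the constant and the positive exponent.*

The proof gives each level its own Lyapunov function. When the higher levels have settled, this function is

$$\frac{\kappa_k}{2}\big(\|e_k\|^2-\|\bar e_k\|^2\big)-\frac\mu2\|e_k-\bar e_k\|^2,$$

evaluated in the reduced hierarchy. It is positive for $\mu<\kappa_k\theta_k$. Its second term completes a square in (3), so that it decays at rate $2\mu$ up to higher-order terms, provided the higher levels allow this speed. For $\mu>\kappa_k\theta_k$ it takes negative values, and the same inequality then keeps a motion from converging faster. The details are in App. A and B.

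**Corollary.** *Suppose either that $q^*$ is a regular equilibrium at which all the tasks are satisfied, or that it is any equilibrium of affine tasks. Then (12) holds with $\alpha_k=1$ for all $0<\nu_k<\min_{j\le k}\kappa_j$.*

*Proof.* In the first case $\ell_k=0$, so $0\in\Lambda_k$ and $B_k=P_{k-1}$. In the second case all the ranks are constant and all the Hessians vanish. In both cases $\theta_k=\tau_k=1$. □

The first case contains the full-rank situation of Sec. 2.2, near a configuration that achieves the tasks.

### 4.2 Asymptotic stability

When an index vanishes, convergence may still occur, more slowly. The next result covers this case. It is a hierarchical counterpart of the characterization of [Absil and Kurdyka, 2006] for analytic gradient flows.

**Theorem 2.** *Let $q^*$ be a regular equilibrium of (2), with analytic tasks and $K_p=\{0\}$. Then $q^*$ is asymptotically stable if and only if, for every $k$,*

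$$\|e_k(q)\|>\|e_k(q^*)\|\qquad\text{for all }q\in S_{k-1}\setminus S_k\text{ near }q^*. \tag{13}$$

The condition $K_p=\{0\}$ holds, for example, when the hierarchy contains a full posture task. The proof is in App. C.

## 5 Examples

### 5.1 An unreachable target

A unit link must bring its tip to $(\rho,0)$, with $\rho>0$ and $\rho\ne1$. The equality task is $g_1=(\cos q-\rho,\sin q)$. Both $0$ and $\pi$ are regular equilibria. Formula (5) gives $\theta_1=\min(1,\rho)$ at $0$ and $\theta_1=-\rho$ at $\pi$. This agrees with the control law $\dot q=-\kappa_1\rho\sin q$. For $\rho<1$, the rate $\mu_1$ at $0$ is exact and is smaller than the gain.

### 5.2 The rate can be halved at every level

Take the variables $x_1,\dots,x_p,y_2,\dots,y_p$ and unit gains. Level $k$ consists of

$$x_k=0,\qquad 1+y_k=0,\qquad -y_{k+1}\le0,\qquad x_k-x_{k+1}^2-y_{k+1}\le0.$$

The second row is omitted for $k=1$, and the last two for $k=p$.

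The origin satisfies (4). The set $P_k$ consists of all the rows of the first $k$ levels except the inequalities of level $k$. These rows depend only on the variables of index at most $k$ and have full column rank in them, so the origin is regular.

For $k\ge2$, the unit multiplier on the row $-y_k$ gives $L_\lambda=0$, hence $\theta_k=1$. The set $B_k$ contains all the rows of the higher levels, and their rank increases when $x_k\neq0$. Thus $\tau_k=\frac12$ and $\mu_k=2^{1-k}$.

For small $a>0$, we claim that

$$y_k(t)=0,\qquad x_k(t)=(ae^{-t})^{2^{1-k}}$$

is a motion. The inequalities of level $k$ can always be met by increasing $\dot y_{k+1}$. Level 1 therefore imposes $\dot x_1=-x_1$. Given $\dot x_{k-1}$, level $k$ minimizes $\frac12(\dot x_k+x_k)^2+\frac12(\dot y_k+1)^2$ subject to

$$\dot x_{k-1}-2x_k\dot x_k-\dot y_k\le0,\qquad-\dot y_k\le0.$$

The velocity of the curve saturates both constraints. It is optimal, with the positive multipliers $\frac12(1-2^{1-k})$ and $\frac12(1+2^{1-k})$.

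Since $d_k\ge x_k$, all the rates (11) are attained. The last level converges at rate $2^{1-p}$, although every gain and every index equals 1.

### 5.3 The exponent cannot always be 1

Take three levels, with gains $1,4,1$:

$$\{x_1=0\},\qquad\{-y\le0,\ \ x_1-x_2^2-y\le0\},\qquad\{x_2=0,\ \ 1+y=0\}.$$

As above, the origin is a regular equilibrium and all the indices equal 1. Consider small points with $y=x_1-x_2^2$, $x_2>0$ and $2x_2^2\le x_1$. Solving (2) without the row $-y\le0$ gives a velocity tangent to this surface, with

$$\dot x_1=-x_1,\qquad \dot x_2=x_2\,\frac{1-2x_2^2}{1+4x_2^2}\in\big[\tfrac12x_2,\ x_2\big].$$

The omitted row is satisfied, since $-\dot y\le2x_1\le4y$.

Starting from $x_1=x_2=a$, this regime lasts at least until $t_a=\frac13\log\frac1{2a}$. Then $d_3(q(t_a))\ge ae^{t_a/2}$, whereas $d_3(q(0))\le2a$. The ratio is unbounded as $a\to0$.

## 6 Conclusion

Near a regular equilibrium, one gain-independent number per level decides the exponential stability of the HQP control law in the task space, whether or not the tasks conflict. The guaranteed rate of a level depends only on this level and on those above it. It is inherited without loss when the blocking rows have constant rank, and it can be halved otherwise.

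The results are local and concern fixed targets in continuous time. They do not cover conflicts that end at a loss of rank, such as an arm stretched toward a distant target. The undamped law can be unbounded there, and a regularization such as that of [Pfeiffer et al., 2023] would require a separate analysis.

## A A Lyapunov function for one level

We fix $k$ and work in the $k$-th reduced hierarchy. We write $\kappa,\tau,\ell,B$ for $\kappa_k,\tau_k,\ell_k,B_k$, and $B'$ for the other rows of the first $k-1$ levels. Let $\hat\kappa=\min_{j<k}\kappa_j$, with $\hat\kappa=+\infty$ if $k=1$, and let $\bar\mu=\min(\kappa,\tau\hat\kappa)$. The letter $v$ denotes any element of $F_k(x)$, and $u=u_k(v)$. By Lemma 2, $\|v\|+\|u\|\le C\|x\|$.

### A.1 Definition

There is a multiplier $\bar\lambda$ that is positive on all the inequality rows of $B$. Indeed, such a row vanishes on $D_k=\{\xi\in K_{k-1}:\nabla\ell(0)^T\xi\le0\}$. Farkas' lemma gives

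$$A_r^T+\underline A_{k-1}^T\lambda'+t\nabla\ell(0)=0,\qquad\lambda'=[\lambda'],\quad t\ge0.$$

Adding the equation of any multiplier and dividing by $1+t$ yields a multiplier that is positive on $r$. We then average over $r$. Set

$$\epsilon=[h_k],\qquad \delta=d_{k-1},\qquad \sigma=-\bar\lambda^T\underline h_{k-1},\qquad L=\ell-\sigma,$$

$$\pi=\delta+\|h_B\|,\qquad R=\pi+\|x\|^2.$$

Then $\nabla L(0)=0$ and $R\le C\|x\|$. For a vector $y$ indexed by $B$, the vector $[y]-y$ is nonnegative and supported on inequality rows. The positivity of $\bar\lambda$ therefore gives

$$\|y\|\le C\big(-\bar\lambda_B^Ty+M\|[y]\|\big),\qquad\text{and hence}\qquad \pi\le C(\sigma+M\delta). \tag{14}$$

Define

$$(G,N)=\begin{cases}(L,\ S_{k-1}\cap\{h_B=0\})&\text{if }\tau=1,\\(\ell,\ S_{k-1})&\text{if }\tau=\frac12,\end{cases}\qquad\qquad W_\mu=\kappa G+\frac{\kappa-\mu}2\|\epsilon\|^2.$$

On $N$ we have $G=\ell$ and, by (6), $c\|x\|\le\|\epsilon\|\le C\|x\|$. By Lemma 1(b) and (7), the distance from $x$ to $N$ is at most $C\pi$ if $\tau=1$, and at most $C\delta$ if $\tau=\frac12$.

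### A.2 Sign

The next proof is the classical argument for second-order optimality conditions [Bonnans and Shapiro, 2000].

**Lemma 3.** *If $\mu<\kappa\theta_k$, then $W_\mu\ge c\|x\|^2$ on $N$ near $0$. If $\kappa\theta_k<\mu\le\kappa$, then $W_\mu$ takes negative values on $N$ arbitrarily close to $0$.*

*Proof.* Write $\omega(\xi)$ for the supremum in (5).

If the first claim fails, there is a sequence $x\to0$ in $N\setminus\{0\}$ with $W_\mu(x)\le o(\|x\|^2)$ and $x/\|x\|\to\xi$. Then $\xi\in K_{k-1}$, so $[A_k\xi]\ne0$. Since $\kappa\ell\le W_\mu$ on $N$, (4) gives $\xi\in D_k$. On $N$ we also have $L_\lambda\le\ell$ for every multiplier $\lambda$. Dividing by $\|x\|^2$ gives

$$\kappa\,\omega(\xi)+(\kappa-\mu)\|[A_k\xi]\|^2\le0,$$

which contradicts (5).

For the second claim, the definition of $\theta_k$ provides $\xi\in D_k$ for which the left side above is negative. It suffices to find points $x(t)=t\xi+O(t^2)$ in $N$, for small $t>0$, with $\ell(x(t))\le\frac12t^2\omega(\xi)+O(t^3)$.

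If $\tau=1$, then $\pi(t\xi)=O(t^2)$. A point of $N$ nearest to $t\xi$ works, since $\ell=L$ on $N$.

If $\tau=\frac12$, we use the finiteness of $\omega(\xi)$. Linear programming duality gives $\zeta$ such that

$$\underline A_{k-1}\zeta+\underline h_{k-1}''(0)(\xi,\xi)\preceq0,\qquad \nabla\ell(0)^T\zeta+\ell''(0)(\xi,\xi)=\omega(\xi).$$

At $t\xi+\frac12t^2\zeta$ we have $\delta=O(t^3)$ and $\ell=\frac12t^2\omega(\xi)+O(t^3)$. A nearest point of $N$ again works. □

### A.3 Decay of the blocking rows

**Lemma 4.** *If $k\ge2$ and $\tau=1$, then*

$$\|J_Bv\|\le C\pi,\qquad \nabla\sigma^Tv\le-\hat\kappa\sigma+C\delta+C\|x\|\pi.$$

*Proof.* Choose $\bar x\in N$ with $\|x-\bar x\|\le C\pi$, so that $J_B(x)(x-\bar x)=h_B(x)+O(\pi^2)$. Since $u_{B'}(v)=0$, Lemma 1(c), applied to the velocities $-\hat\kappa(x-\bar x)$ and $v$, gives $a$ such that

$$J_Ba=-\hat\kappa h_B+O(\pi^2),\qquad u_{B'}(a)=0,\qquad\|a-v\|\le C(\pi+\|J_Bv\|).$$

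The gains of the higher levels are at least $\hat\kappa$, so $\|\underline u_{k-1}(a)\|\le C(\delta+\pi^2)$. By Lemma 2, some $v'\in F_{k-1}(x)$ lies within $C(\delta+\pi^2)$ of $a$.

We insert $v'$ in (3). Using $\nabla\ell=\nabla\sigma+\nabla L$ and $\|\nabla L\|+\|u\|+\pi\le C\|x\|$, we obtain

$$\nabla\sigma^Tv\le-\hat\kappa\sigma+C\delta+C\|x\|(\pi+\|J_Bv\|). \tag{15}$$

Lemma 2 also gives $\|[J_Bv]\|\le\|u_B(v)\|+C\|h_B\|\le C\pi$. Then (14) with $y=J_Bv$, together with (15), yields $\|J_Bv\|\le C\pi+C\|x\|\|J_Bv\|$. This proves the first bound for small $x$, and (15) gives the second. □

For $k=1$, the set $B$ is empty and $\sigma=\pi=0$. In all cases, $N$ is locally invariant. Indeed $S_{k-1}$ is invariant, and on this set $0\le\pi\le C\sigma$. If $\tau=1$, Lemma 4 then gives $\dot\sigma\le C\sigma$.

### A.4 Decay of the function

**Lemma 5.** *For $\mu\le\bar\mu$, uniformly for bounded $\mu$,*

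$$\nabla W_\mu^Tv\le-2\mu W_\mu+C\|x\|R+(1-\tau)C\delta. \tag{16}$$

*Proof.* We first construct $v'\in F_{k-1}(x)$ such that

$$v'=-\mu x+O(R),\qquad \nabla(G-\ell)^T(v'-v)=0,$$

$$\nabla G^Tv'\le-2\mu G+C\|x\|R+(1-\tau)C\delta. \tag{17}$$

*Case $\tau=1$.* Since $\mu\le\hat\kappa$ and $Jx=h+O(\|x\|^2)$, we have $\|u_{B'}(-\mu x)\|\le CR$. Lemma 4 gives $\|J_B(v+\mu x)\|\le CR$. Lemma 1(c) thus provides $v'=-\mu x+O(R)$ in $F_{k-1}(x)$, with $J_Bv'=J_Bv$. The last property in (17) follows from $\nabla L^Tx=2L+O(\|x\|^3)$ and $\nabla L=O(\|x\|)$.

*Case $\tau=\frac12$.* Let $y=A_B^+A_Bx$, where $A_B^+$ is the pseudo-inverse. Then $y=O(R)$. Let $z$ be a relative interior point of $D_k$, scaled so that $J_rz\le-1$ on $B'$. Put

$$a=-\mu(x+y)+C_0Rz.$$

For a row of $B'$ at level $j$,

$$J_ra+\kappa_jh_r\le(\kappa_j-\mu)h_r+CR-C_0R\le0$$

once $C_0$ is large enough.

Now let $\varphi$ be $\ell$ or a component of $h_B$. Its gradient at $0$ lies in the row space of $A_B$, so it is orthogonal to $x-y$ and to $z$. Taylor's formula gives $\nabla\varphi(x)^Tx=2\varphi(x)-\nabla\varphi(0)^Tx+O(\|x\|^3)$. Hence

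$$\nabla\varphi(x)^Ta=-2\mu\varphi(x)+O(\|x\|R).$$

As $2\mu\le\hat\kappa$, it follows that $\|\underline u_{k-1}(a)\|\le C(\delta+\|x\|R)$. Lemma 2 gives $v'\in F_{k-1}(x)$ within $C(\delta+\|x\|R)$ of $a$, and this $v'$ satisfies (17).

*Completing the square.* Put $\beta=\kappa-\mu\ge0$. Then $J_kv'+\kappa h_k=\beta h_k+O(R)$. By (3), (17) and (1),

$$\begin{aligned}\kappa\nabla G^Tv&\le\kappa\nabla G^Tv'+u^T(J_kv'+\kappa h_k)-\|u\|^2\\&\le-2\mu\kappa G+\beta u^T\epsilon-\|u\|^2+C\|x\|R+(1-\tau)C\delta.\end{aligned}$$

By (1) again, $\beta\epsilon^TJ_kv\le\beta\epsilon^Tu-\beta\kappa\|\epsilon\|^2$. The left sides of these two inequalities add up to $\nabla W_\mu^Tv$. On the right,

$$-\|u\|^2+2\beta u^T\epsilon-\beta\kappa\|\epsilon\|^2=-\|u-\beta\epsilon\|^2-\mu\beta\|\epsilon\|^2.$$

This proves (16). □

## B Proof of Theorem 1

### B.1 Convergence

Suppose that all the indices are positive. We prove by induction on $k$ that, for each $\nu_k\in(0,\mu_k)$, (12) holds as long as the motion stays in a suitable neighborhood of $q^*$.

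Choose $\mu$ and $\nu'$ with $\nu_k<\mu<\mu_k$ and $\mu/\tau<\nu'<\mu_{k-1}$. Since $\mu_{k-1}\le\hat\kappa$, we have $\nu'<\hat\kappa$ and $\mu<\bar\mu$. Put $\Delta=d_k(q(0))^{\alpha_{k-1}}$, where $d_k$ is that of the full hierarchy and $\alpha_0=1$. Then $\|x(0)\|\le C\Delta$, and the induction hypothesis gives $\delta(t)\le C\Delta e^{-\nu't}$.

If $\tau=1$ and $k\ge2$, choose $\eta>0$ with $\hat\kappa-\eta>\nu'$. Lemma 4 and (14) give $\dot\sigma\le-(\hat\kappa-\eta)\sigma+C\delta$ in a small neighborhood. Therefore $\pi(t)\le C\Delta e^{-\nu't}$.

Set $\phi=\pi^2$ if $\tau=1$, and $\phi=\delta$ if $\tau=\frac12$. In both cases,

$$\phi(t)\le C\Delta^{2\tau}e^{-2\tau\nu't},\qquad W_\mu(x(0))\le C\Delta^{2\tau}. \tag{18}$$

Apply Lemma 3 at a point of $N$ nearest to $x$. Moving from $x$ to this point changes $W_\mu$ by at most $C\|x\|\pi$ if $\tau=1$, and by at most $C\delta$ otherwise. Hence

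$$\|x\|^2\le C(W_\mu+M\phi). \tag{19}$$

We now bound the remainder in (16).

- If $\tau=1$, Young's inequality bounds $\|x\|R$ by an arbitrarily small multiple of $\|x\|^2$, plus $C\pi^2$.
- If $\tau=\frac12$, then $\kappa\sigma=W_\mu+O(\|x\|^2)$. So (14) and (19) give $R\le C(W_\mu+M\delta)$.

In a small enough neighborhood, the remainder is thus at most $2(\mu-\nu_k)(W_\mu+M\phi)+C\phi$. Consequently,

$$\dot W_\mu\le-2\nu_kW_\mu+C\phi.$$

As $\tau\nu'>\nu_k$, Gronwall's lemma, (18) and (19) give $\|x(t)\|\le C\Delta^\tau e^{-\nu_kt}$. By (8), the violation of each discarded row decays at a rate $\kappa_j\ge\mu_k$. This completes the induction.

By (10) and (12), the motion has length at most $Cd_p(q(0))^{\alpha_p}$. If it starts close enough to $q^*$, it never leaves the neighborhood. It exists for all time and converges to a point of $S_p$, which is an equilibrium by (10). The bound on the length also gives Lyapunov stability. This proves (ii) and the sufficiency in (i).

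### B.2 Slow and diverging motions

**Lemma 6.** *Let $\kappa\theta_k<\mu<\bar\mu$. There are a neighborhood $U$ of $q^*$, constants $c,\eta>0$, and initial configurations arbitrarily close to $q^*$ with $x(0)\neq0$, from which every motion satisfies*

$$\|x(t)\|\ge c\,\|x(t')\|\,e^{-\mu(t-t')},\qquad0\le t'\le t, \tag{20}$$

*as long as it stays in $U$ and $\int_0^t\|x\|\le\eta$.*

*Proof.* Choose $\kappa\theta_k<m_0<m_1<m_2<\mu$. By Lemma 3, we can start at $x(0)\in N$ with $W_{m_0}(x(0))<0$. The motion stays in $N$.

At points of $N$ where $\ell\le0$, we have $\sigma=\ell-L\le C\|x\|^2$, so $R\le C\|x\|^2$ by (14). At such points, Lemma 5 gives

$$\dot W_m\le-2mW_m+C_1\|x\|\|\epsilon\|^2\qquad\text{for all }m\in[m_0,m_2]. \tag{21}$$

Put $\eta=(m_1-m_0)/(2C_1)$, $m(t)=m_0+2C_1\int_0^t\|x\|$ and $Z(t)=W_{m(t)}(x(t))$. On the time interval considered, $m(t)\le m_1$. While $Z<0$, we have $\ell<0$. Since $\partial_mW_m=-\frac12\|\epsilon\|^2$, (21) then gives $\dot Z\le-2m(t)Z$. Thus $Z$ remains negative.

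Let $Y=-W_{m_2}$. Since $Z<0$, we have $Y\ge\frac12(m_2-m_1)\|\epsilon\|^2\ge c\|x\|^2$. Since $\ell\ge L$ on $N$, we also have $Y\le C\|x\|^2$. For $U$ small, (21) now gives $\dot Y\ge-2\mu Y$, which proves (20). □

Suppose that $\theta_k<0$, and take $\mu<0$ in the lemma. Then (20) gives $\int_0^t\|x\|\le\|x(t)\|/(c|\mu|)$. While the motion stays in the part of $U$ where $\|x\|<c|\mu|\eta$, the integral cannot reach $\eta$, so $\|x\|$ grows exponentially. The motion must leave this fixed neighborhood, and $q^*$ is not Lyapunov stable.

Suppose next that $q^*$ is Lyapunov stable and that $d_k(q(t))\le C\,d_p(q(0))^\alpha e^{-\nu t}$, with $\alpha,\nu>0$. Then $\int_0^\infty\|x\|\le\eta$ for motions that start close enough to $q^*$, and (20) holds for all $t$. Hence $\nu\le\mu$ for every $\mu\in(\kappa\theta_k,\bar\mu)$.

If $\theta_k\le0$, this contradicts $\nu>0$, which completes (i). Under the assumptions of (iii), the interval is nonempty and its left end is $\mu_k$. This proves (iii). □

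## C Proof of Theorem 2

We use the notation of App. A. The coordinates of Lemma 1 can now be taken analytic. Put $V=\ell+\frac12\|\epsilon\|^2$.

The difference $\frac12(\|e_k\|^2-\|\bar e_k\|^2)$ equals $V(x)$ plus half the squared violation of the discarded rows of level $k$. All the discarded rows are satisfied at $(x,0)+C\|x\|z$. Hence (13) at level $k$ is equivalent to the following condition on the reduced hierarchy:

$$V>0\quad\text{on }S_{k-1}\setminus\{0\}\text{ near }0. \tag{22}$$

Let $w=\kappa\epsilon-u$. By (1), $w^TJ_kv\le-\|w\|^2$. Thus (3) gives, for every $v'\in F_{k-1}(x)$,

$$\kappa\nabla V^Tv\le\kappa\nabla V^Tv'-w^TJ_kv'-\|w\|^2\le\kappa\nabla V^Tv'+\tfrac14\|J_kv'\|^2. \tag{23}$$

### C.1 Necessity

By Lemma 2 we can take $\|v'\|\le C\delta$, so $\kappa\nabla V^Tv\le-\|w\|^2+C\delta$.

On an equality row, or a row with $u_r>0$, we have $\epsilon_rJ_rv=-\epsilon_rw_r$. On the other rows of level $k$, we have $\epsilon_r=w_r/\kappa$. Hence $-\epsilon^TJ_kv\le C\|x\|\|w\|$. For every $m>0$, it follows that

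$$m\kappa\nabla V^Tv-\epsilon^TJ_kv\le C\|x\|^2/m+Cm\delta. \tag{24}$$

Suppose that $q^*$ is asymptotically stable and that (22) fails. Start at a small nonzero $x\in S_{k-1}$ with $V(x)\le0$. Along the motion $\delta=0$, so $V$ is nonincreasing. As $V$ tends to $0$, it vanishes identically. Letting $m\to\infty$ in (24) shows that $\|\epsilon\|$ is nondecreasing. It is positive initially, which contradicts convergence.

### C.2 Sufficiency

Assume (22). Call a point $x\in S_{k-1}$ *stationary* if no $a$ satisfies both $\underline u_{k-1}(a)=0$ and $\nabla V(x)^Ta<0$. By the Tarski–Seidenberg theorem, this is a semialgebraic condition on $(h(x),J(x))$. The nonzero stationary points therefore form a semianalytic set.

Suppose that this set accumulates at $0$. The curve selection lemma [Łojasiewicz, 1965] gives an analytic curve $\gamma$ with $\gamma(0)=0$ that lies in the set for small $t>0$. By (22), $(V\circ\gamma)'(t)>0$ for some such $t$. Every row of a higher level that vanishes at $\gamma(t)$ has zero derivative along the curve there, because the curve stays in $S_{k-1}$. A small positive multiple of $-\gamma'(t)$ then contradicts stationarity.

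So there is $\rho_0>0$ such that each $\bar x\in S_{k-1}$ with $0<\|\bar x\|\le\rho_0$ admits a direction $a$ as above. Shrinking $a$ preserves $\underline u_{k-1}(a)=0$ and makes $\kappa\nabla V^Ta+\frac14\|J_ka\|^2$ negative. By Lemma 2, $\operatorname{dist}(a,F_{k-1}(x))\to0$ as $x\to\bar x$. Then (23) bounds $\nabla V^Tv$ by a negative constant near $\bar x$.

We conclude level by level, as in the reduction theorems of [El-Hawwary and Maggiore, 2013]. Let $0<\rho<\rho_0$. Choose $m>0$ such that $V>m$ on $S_{k-1}\cap\{\rho\le\|x\|\le\rho_0\}$. Then choose $\rho_1\in(0,\rho)$ such that $V<m$ for $\|x\|\le\rho_1$. By compactness, there are $\eta,c>0$ such that, wherever $\delta\le\eta$,

$$V>m\ \text{ if }\rho\le\|x\|\le\rho_0,\qquad\qquad\dot V\le-c\ \text{ if }\rho_1\le\|x\|\le\rho_0.$$

Consider a motion that stays in a fixed small neighborhood $U$ of $q^*$, on which $\|x\|\le\rho_0$, and that satisfies $\delta\le\eta$. It cannot remain outside the ball of radius $\rho_1$ forever. Once it has met this ball, $V$ stays below $m$, so $\|x\|<\rho$.

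Together with (8), this gives two properties of the full hierarchy, for motions in $U$:

- $\sup_t d_k$ is arbitrarily small when $d_k(q(0))$ and $\sup_t d_{k-1}$ are small enough;
- $d_k\to0$ whenever $d_{k-1}\to0$.

Since $K_p=\{0\}$, we have $\|q-q^*\|\le Cd_p$. Induction on $k$ with the first property shows that $q^*$ is Lyapunov stable, so nearby motions stay in $U$. Induction with the second shows that they converge to $q^*$. □
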